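# TRAINED DIFFUSION BOTTLENECKS ARE LOSSLESS ON ALL LOW-DIMENSIONAL DATA EXACTLY WHEN THE MEAN SNR IS INFINITE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pixel-space diffusion models can pass every noisy patch through a learned linear bottleneck far narrower than the patch. For Gaussian data and linear predictors, training keeps a few covariance eigendirections and loses the rest. In this paper, we study arbitrary bounded data and arbitrary nonlinear networks behind the bottleneck. We prove that *every local minimizer* of the training loss generates the data distribution *exactly* when (i) the network predicts clean data, (ii) the width exceeds the intrinsic dimension, and (iii) the timestep distribution has infinite mean signal-to-noise ratio (SNR) and a regular tail. The covariance may have full rank, and the learned denoiser need not be close to the Bayes denoiser. For an embedding shared across patches, the width only needs to exceed the intrinsic dimension divided by the smallest rank of a difference of two images. Each condition is sharp. In particular, whenever the mean SNR is finite, as it is for every logit-normal distribution, there are finite datasets on which all global minimizers discard almost all of the variance. The guarantee extends to approximate global minimizers and approximately low-dimensional data.

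## 1 INTRODUCTION

A diffusion model learns to denoise $z_t=tx+(1-t)\epsilon$ and generates by following the induced velocity field (Lipman et al., 2023). Li & He (2026) found that a pixel-space Transformer generates well even when its patch embedding has very low rank, provided that it predicts the clean image $x$.

Anonymous (2026) analyze how prediction target, timestep sampling, and bottleneck width interact for Gaussian data and a linear predictor. Their principle of spectral selection has three consequences that concern us. **Conclusion 1: Omitted directions are lost.** Exact generation under x-prediction needs a width at least the rank of the covariance. **Conclusion 2: Under x-prediction, timestep sampling does not affect what is selected.** The minimizer always keeps the leading eigendirections. **Conclusion 3: Logit-normal sampling is enough.** For every intermediate target, some logit-normal density yields the best selection. They leave open a theory for nonlinear models in terms of data geometry.

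Nonlinearity changes what is possible. A curve can have full-rank covariance and still be determined almost surely by two linear measurements. Indeed, almost every linear map of rank above the intrinsic dimension has this property (Barański et al., 2020). A trained embedding, however, is not a random one. It minimizes a loss that may be dominated by moderate noise levels, and it can land exactly on an exceptional map. We therefore ask: *When does minimizing the denoising loss produce a bottleneck that loses nothing?*

The answer depends on one moment of the timestep distribution. Our contributions are as follows.

- **A selection principle for arbitrary data.** In Section 4, we show that under infinite mean SNR, a local minimizer loses information only where the embedded data are already high-dimensional.
- **Sharp design choices in terms of intrinsic dimension.** In Section 5, we deduce exact generation at every local minimizer. We also show that the conditions on timestep sampling, target, and width are sharp. None of Conclusions 1–3 carries over to nonlinear x-prediction.
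- **Beyond exact minimization.** In Section 6, we prove a uniform guarantee for all predictors with small excess loss, including finite networks.

## 2 Related Work

**Prediction target and bottlenecks.** Jin & Wang (2026) study target choice in linear models. Martin et al. (2026) and Anonymous (2026) determine which directions a bottleneck retains for Gaussian data. Kim (2026) allows nonlinear processing and proves a loss floor for noise and velocity prediction. The positive result there concerns data on a linear subspace and *assumes* that the embedding is injective on it. Luo et al. (2026) discuss conditional-mean reconstruction of excluded directions and observe that trained embeddings lie close to principal subspaces. We prove that injectivity follows from local optimality, for nonlinear data. This is compatible with their observation, since an arbitrarily small tilt can make an embedding injective.

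**Embeddings and loss landscapes.** Almost sure injectivity of typical linear maps is studied by Wu & Verdú (2010), Alberti et al. (2019), and Barański et al. (2020). These results do not address loss minimizers, and Theorem 2 shows that minimizers can be exceptional. Landscape and convergence results for autoencoders cover linear networks (Baldi & Hornik, 1989) and particular shallow models (Shevchenko et al., 2023). We leave the decoder unrestricted and do not assume a parametric model for the data.

**Time sampling.** Loss weighting is equivalent to timestep sampling (Kingma & Gao, 2023), and logit-normal sampling is widely used (Esser et al., 2024). Our criterion concerns only the low-noise tail of the distribution and places no restriction on its mode.

## 3 Problem Setup

**Data.** An image is a matrix $x\in\mathbb R^{P\times N}$ whose columns are its $N$ patches. The case $N=1$ is an unstructured vector. We write $D=PN$, $|\cdot|$ for the Frobenius norm, and $\|\cdot\|_2$ for the $L^2$ norm. The law $\mu$ of $x$ is arbitrary, subject to $|x|\le R$.

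A set has *dimension at most $d$* if it is contained in a countable union of compact sets of upper box dimension at most $d$. This covers countable unions of Lipschitz $d$-manifolds, as well as fractals. Finite sets have dimension zero.

**Predictor class and bottleneck.** Fix $1\le m<P$, and let $\mathcal A=\{A\in\mathbb R^{m\times P}:AA^\top=I_m\}$. We study

$$\mathcal F_m=\big\{(z,t)\mapsto g(Az;t)\ \big|\ A\in\mathcal A,\ g\in C(\mathbb R^{m\times N}\times(0,1);\mathbb R^{P\times N})\big\}.\tag{1}$$

Every linear patch embedding of rank at most $m$ factors through some $A\in\mathcal A$. Thus (1) is the architecture of Li & He (2026), also used in the image experiments of Anonymous (2026), with an unrestricted backbone. We call $y=Ax$ the *code*.

**Training loss and timestep sampling.** Unless stated otherwise, $f$ predicts $x$. For a positive density $w$ on $(0,1)$ and independent standard Gaussian noise $\epsilon$, the v-loss is

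$$\mathcal L_w(f)=\int_0^1\frac{w(t)}{(1-t)^2}\,\mathbb E|f(z_t;t)-x|^2\,dt.\tag{2}$$

Other losses correspond to other densities. For example, x-loss with sampling density $\pi$ gives $w\propto(1-t)^2\pi$. We call $w$ *regular* if, near $t=1$, the function $w(t)/(1-t)^3$ is within constant factors of a monotone function. Uniform, beta, and logit-normal densities are regular under each of the usual losses.

**Local minimizers.** The loss defines the norm $\|h\|_w^2=\int_0^1w(t)(1-t)^{-2}\,\mathbb E|h(z_t;t)|^2dt$. A *local minimizer* is a predictor of finite loss that minimizes $\mathcal L_w$ in some $\|\cdot\|_w$-neighborhood of itself in $\mathcal F_m$. Global minimizers are also required to have finite loss.

**Generated distribution.** Generation solves $\dot Z_t=(f(Z_t;t)-Z_t)/(1-t)$ from a standard Gaussian $Z_0$. We write $p_1(f)$ for the law of the $L^2$ limit of $Z_t$ as $t\uparrow1$.

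## 4 Lossless Selection: From Local Minimizers to Generation

We first determine what a given embedding generates, and then which embeddings training can select. Proofs are in Appendix A.

### 4.1 Generation: The Conditional Mean Given the Code

For $A\in\mathcal A$, define the optimal predictor, the residual, and the lost variance by

$$f_A(z;t)=\mathbb E[x\mid Az_t=Az],\qquad r=x-\mathbb E[x\mid Ax],\qquad\mathcal E(A)=\mathbb E|r|^2.$$

We call $A$ *lossless* if $\mathcal E(A)=0$.

**Proposition 1 (Endpoint distribution).** *Every local minimizer equals $f_A$ for some $A\in\mathcal A$. For every $A\in\mathcal A$, the distribution $p_1(f_A)$ is the law of $\mathbb E[x\mid Ax]$, and*

$$\mathcal E(A)/(2R)\le W_2\big(p_1(f_A),\mu\big)\le\sqrt{\mathcal E(A)}.\tag{3}$$

Generation is therefore exact if and only if the embedding is lossless.

### 4.2 Training: Where Local Minimizers Can Lose Information

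**Definition 1 (Mean SNR).** With $\mathrm{SNR}(t)=t^2/(1-t)^2$, set

$$\overline{\mathrm{SNR}}(w)=\int_0^1\frac{w(t)}{(1-t)^2}\,\mathrm{SNR}(t)\,dt\in(0,\infty].\tag{4}$$

Under x-loss with sampling density $\pi$, this is a constant multiple of $\mathbb E_{t\sim\pi}\mathrm{SNR}(t)$.

The information lost at a code $y$ is described by the $N\times N$ matrix $C_A(y)=\mathbb E[r^\top r\mid Ax=y]$.

**Theorem 1 (Lossless selection).** *Let $w$ be regular with $\overline{\mathrm{SNR}}(w)=\infty$. Let $\mu$ be any law with bounded support, and let $f_A$ be a local minimizer. Then, for every $d\ge0$ and every Borel set $K\subset\mathbb R^{m\times N}$ of dimension at most $d$,*

$$m\cdot\operatorname{rank}C_A(Ax)\le d\qquad\text{almost surely on }\{Ax\in K\}.\tag{5}$$

For $N=1$, the theorem says that a trained bottleneck does not lose information while it has room to spare. On any part of the data whose code occupies fewer than $m$ dimensions, the code determines the data.

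The mechanism is, informally, as follows. Rotate the embedding by a small angle $\pm\theta$. At ordinary noise levels, the average cost over the two signs is $O(\theta^2)$. Images that shared a code now move apart, in directions that the other codes do not occupy. This gains about $\min\{1,\theta^2\,\mathrm{SNR}(t)\}$ at timestep $t$. The integrated gain is of larger order than $\theta^2$ exactly when (4) diverges.

The proof has to overcome two difficulties. At low noise, the cost of the rotation could be of the same order as the gain. In addition, the codes may have no tangent spaces and may look full-dimensional at infinitely many scales.

## 5 Sharp Design Choices in Terms of Intrinsic Dimension

We now apply Theorem 1 and examine the three design choices in turn. Proofs are in Appendix B.

**Definition 2 (Thin data).** A law is *$m$-thin* if, for some $d\ge0$, it is carried by a bounded Borel set $\mathcal X$ of dimension at most $d$ such that

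$$m\cdot\operatorname{rank}(x-x')>d\qquad\text{for all distinct }x,x'\in\mathcal X.\tag{6}$$

In particular, (6) always holds when $m>d$.

### 5.1 Timestep Sampling and Exact Generation

**Theorem 2 (Mean-SNR dichotomy).** *Fix $N\ge1$, $1\le m<P$, and a regular density $w$. The following are equivalent.*

*(a) $\overline{\mathrm{SNR}}(w)=\infty$.*

*(b) For every $m$-thin law $\mu$, every local minimizer $f$ satisfies $p_1(f)=\mu$.*

*(c) For every finitely supported law $\mu$, some global minimizer $f$ satisfies $p_1(f)=\mu$.*

*Moreover, if $\overline{\mathrm{SNR}}(w)<\infty$, there is $\delta\in(0,1)$, depending only on $w$, with the following property. Let the entries of $x$ be independent, uniform on $\{\pm1\}$ in the first $m$ rows, and uniform on $\{\pm\delta\}$ in the others. Then every global minimizer $f$ satisfies*

$$W_2^2\big(p_1(f),\mu\big)=(P-m)N\delta^2.\tag{7}$$

*This last statement does not require regularity.*

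As $P/m\to\infty$, the error (7) approaches the entire variance of the data. Yet almost every embedding of width one is lossless on this dataset, so the failure is caused by the training objective.

| Sampling and loss | $w(t)$ as $t\uparrow1$ | Mean SNR |
|---|---|---|
| Uniform, with v- or ϵ-loss | $\asymp1$ | infinite |
| Uniform, with x-loss or with v-loss whose denominator is clipped | $\asymp(1-t)^2$ | infinite |
| Power tail | $\asymp(1-t)^\beta$ | infinite exactly when $\beta\le3$ |
| Logit-normal, with any of these losses | below every power of $1-t$ | finite |

For $\beta\le1$, statement (b) is immediate, because lossy embeddings have infinite loss. The substance lies in the range $1<\beta\le3$. There every embedding has finite loss, minimizers always exist, and low noise levels may carry an arbitrarily small share of the weight. For example, mixing any positive fraction of uniform samples into a logit-normal sampler restores (b), even under x-loss.

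**Remark 1 (Exact generation with an inexact denoiser).** The Jacobian of the Bayes denoiser is $t(1-t)^{-2}\operatorname{Cov}(x\mid z_t)$. Hence $f_A$ can equal that denoiser only if $(I-A^\top A)x$ is constant. For data with full-rank covariance, the minimizers in (b) therefore stay strictly above the Bayes loss. Bounds based on score error cannot give (b).

### 5.2 Prediction Target

Following Jin & Wang (2026) and Anonymous (2026), consider the target $\alpha x-(1-\alpha)\epsilon$. A predictor $f$ of this target induces the velocity $(f-(2\alpha-1)z)/d_\alpha(t)$, where $d_\alpha(t)=\alpha(1-t)+(1-\alpha)t$. The next statement is the nonlinear form of the omitted-direction formula of Anonymous (2026).

**Proposition 2 (Other targets fail).** *Let $0<\alpha<1$ and $f=g(A\,\cdot\,;\cdot)\in\mathcal F_m$. Suppose that $g$ is locally Lipschitz on $\mathbb R^{m\times N}\times[0,1)$ and that the endpoint $Z_1$ exists. Then the law of $Z_1$ has unbounded support and gives zero mass to every set of dimension less than $(P-m)N$.*

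Thus no choice of $w$ and no amount of training gives exact generation with these targets, which include v-prediction.

### 5.3 Model Capacity

**Proposition 3 (Required width).**

*(i) Let $\mu$ be carried by a set of dimension at most $d$, and let $k=\lfloor d/m\rfloor$. If $k<\min\{P,N\}$ and $(P-k)(N-k)>2d$, then the image of $\mu$ under Haar-almost every orthogonal map of $\mathbb R^D$ is $m$-thin.*

*(ii) Let $1\le k\le N$, $d=mk$, and $P\ge k(d+1)$. There is a law on a $d$-dimensional sphere, any two points of which differ by a matrix of rank $k$, for which no $A\in\mathcal A$ is lossless.*

Part (ii) shows that the strict inequality in (6) is needed. Part (i) shows that the width can be far below $d$. With $P=192$ and $N=1024$, as in the experiments of Anonymous (2026), width $m=4$ suffices for $500$-dimensional data in general position.

## 6 Generation Beyond Exact Minimization

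We now allow an imperfect embedding, an imperfect backbone, and data that are only close to thin. Since we impose no Lipschitz bound on the backbone, we use the reverse SDE. We write it with the SNR $s$ as its clock (Montanari, 2023):

$$d\hat\zeta_s=f\big(t\hat\zeta_s/s;\,t\big)\,ds+dW_s,\qquad\hat\zeta_0=0,\qquad t=\frac{\sqrt s}{1+\sqrt s}.\tag{8}$$

Let $\hat p_S(f)$ be the law of the output $\hat\zeta_S/S$, and let $\mathcal B=\{|x|\le R\}$.

**Theorem 3 (Uniform consistency).** *Let $w$ be regular, with $\int_0^1w(t)(1-t)^{-2}dt<\infty$ and $\overline{\mathrm{SNR}}(w)=\infty$. Let $\mathcal P$ be a weakly compact family of $m$-thin laws on $\mathcal B$. For every $\varepsilon>0$, there are $S<\infty$ and $\eta>0$ such that*

$$W_2\big(\hat p_S(f),\mu\big)\le\varepsilon$$

*for every law $\mu$ on $\mathcal B$ with $W_2(\mu,\mathcal P)\le\eta$ and every $\mathcal B$-valued $f\in\mathcal F_m$ with $\mathcal L_w(f)\le\min_{\mathcal F_m}\mathcal L_w+\eta$. Both losses are computed under $\mu$.*

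For example, fix $d<m$ and $C_0$. We may take for $\mathcal P$ all laws on $\mathcal B$ whose support is covered by at most $C_0\delta^{-d}$ closed balls of radius $\delta$, for each $\delta\le1$. This family is compact by Blaschke's selection theorem.

The conclusion fails whenever the mean SNR is finite. For the dataset of Theorem 2, a global minimizer outputs Gaussian entries in place of the entries $\pm\delta$, whatever the value of $S$. Theorem 3 is proved in Appendix C.

## 7 Conclusion and Discussion

With a nonlinear backbone, each design choice has a distinct role. The target determines whether the initial noise is removed from the discarded directions. The width determines whether there is room for a lossless code. The tail of the timestep distribution determines whether training is forced to use that room.

**Limitations and future work.** Our results concern the population loss and an unrestricted backbone. We do not prove that a particular optimizer reaches a local minimizer, and Theorem 3 gives no rate. A lossless code may separate images by very small margins, which a backbone of fixed size may be unable to exploit. The results therefore do not rank samplers by FID at a fixed budget, and they do not explain why an intermediate width can be best. Both questions call for a quantitative theory of these margins.

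## A Proofs for Section 4

We index timesteps by the noise variance $u=1/\mathrm{SNR}(t)$. Let $\nu$ be the image of $w(t)(1-t)^{-2}dt$ under $t\mapsto u$. Then $\overline{\mathrm{SNR}}(w)=\int u^{-1}\nu(du)$ and $\nu([1,\infty))\le4$.

For $A\in\mathcal A$, put $y=Ax$ and $\xi=A\epsilon$, so that $\xi$ is standard Gaussian and independent of $x$. Define

$$Y_u=Az_t/t=y+\sqrt u\,\xi,\qquad\hat x_u(Y_u)=\mathbb E[x\mid Y_u],\qquad r_u=x-\hat x_u(Y_u),$$

$$M(A,u)=\mathbb E|r_u|^2,\qquad L(A)=\mathcal L_w(f_A)=\int M(A,u)\,\nu(du).$$

Adding independent noise cannot improve estimation, so $M(A,u)$ is nondecreasing in $u$ and lies in $[\mathcal E(A),R^2]$. By Bayes' formula, $f_A(z;t)$ is continuous in $(A,z,t)$ and bounded by $R$.

### A.1 Proof of Proposition 1

**Step 1: The optimal backbone.** Let $f=g(A\,\cdot\,;\cdot)$ be a local minimizer. Orthogonality to the conditional mean gives

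$$\mathcal L_w\big((1-\tau)f+\tau f_A\big)=L(A)+(1-\tau)^2\|f-f_A\|_w^2.\tag{9}$$

Local minimality forces $\|f-f_A\|_w=0$. Since both functions are continuous and $w>0$, we obtain $f=f_A$.

**Step 2: The low-noise limit.** Write $\bar x(y)=\mathbb E[x\mid y]$. Since $f_A(z_t;t)=\mathbb E[\bar x(y)\mid Az_t]$, every bounded Lipschitz map $\phi$ satisfies

$$\|f_A(z_t;t)-\phi(Az_t)\|_2\le\|\bar x(y)-\phi(Az_t)\|_2\longrightarrow\|\bar x(y)-\phi(y)\|_2\qquad(t\uparrow1).\tag{10}$$

The limit can be made arbitrarily small by the choice of $\phi$. Hence $f_A(z_t;t)\to\bar x(y)$ in $L^2$, and so

$$\|r_u-r\|_2\to0,\qquad M(A,u)\downarrow\mathcal E(A)\qquad(u\downarrow0).\tag{11}$$

**Step 3: The generation ODE.** For each $T<1$, the map $f_A$ is Lipschitz in $z$ uniformly over $t\le T$, because posterior covariances are bounded. The ODE is thus well posed on $[0,1)$.

The projection $AZ_t$ follows the field $\mathbb E[y-\xi\mid Az_t=\cdot\,]$. This is the exact flow-matching velocity for the law of $y$, so $AZ_t$ has the law of $Az_t$ (Lipman et al., 2023). Its speed has $L^2$ norm at most $\|y-\xi\|_2$. Therefore $AZ_t$ converges in $L^2$ to some $Y$ distributed as $y$.

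The left side of (10) is unchanged when $z_t$ is replaced by $Z_t$. It follows in the same way that $f_A(Z_t;t)\to\bar x(Y)$ in $L^2$. Finally,

$$Z_t=(1-t)Z_0+\int_0^t\frac{1-t}{(1-s)^2}\,f_A(Z_s;s)\,ds.$$

The kernel has total mass $t$, and its mass on each $[0,T]$ with $T<1$ tends to zero. Thus $Z_t\to\bar x(Y)$ in $L^2$.

The coupling $(x,\bar x(y))$ gives the upper bound in (3). The lower bound follows from $W_2\ge\|x\|_2-\|\bar x(y)\|_2$ and $\|x\|_2^2-\|\bar x(y)\|_2^2=\mathcal E(A)$. □

### A.2 Three Lemmas

The first lemma shows that noise added to a low-dimensional variable can be detected on a positive fraction of scales. It uses the relation between estimation error and dimension studied by Wu & Verdú (2011).

**Lemma 1 (Detectable noise).** *Let $\zeta$ take values in a compact subset of $\mathbb R^k$ of upper box dimension at most $d<k$. Let $\xi$ be an independent standard Gaussian vector. There are a closed set $G\subset[0,\infty)$ with $\liminf_{\ell\to\infty}\ell^{-1}\operatorname{Leb}(G\cap[0,\ell])>0$ and measurable maps $\psi_u:\mathbb R^k\to\mathbb R^k$ with $|\psi_u|\le1$, such that*

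$$\mathbb E\big\langle\xi,\psi_u(\zeta+\sqrt u\,\xi)\big\rangle\ge c_0:=\frac{((k-d)/2)^{3/2}}{k+2}\qquad\text{whenever }\log(1/u)\in G.$$

*Proof.* Let $\hat\xi_u=\mathbb E[\xi\mid\zeta+\sqrt u\xi]$ and $I(u)=\mathbb E|\hat\xi_u|^2$. The function $I$ is continuous and takes values in $[0,k]$. Let $H(u)$ be the differential entropy of $\zeta+\sqrt u\xi$. The score of this variable is $-\hat\xi_u/\sqrt u$, so de Bruijn's identity (Stam, 1959) reads $H'(u)=I(u)/(2u)$.

We have $H(1)\ge\frac k2\log(2\pi e)$. Cover the support of $\zeta$ by the smallest possible number $\mathcal N(v)$ of balls of radius $\sqrt v$, and assign $\zeta$ to a ball containing it. The index of this ball has entropy at most $\log\mathcal N(v)$. The difference between $\zeta+\sqrt v\xi$ and its center has second moment at most $(k+1)v\le2kv$. The Gaussian maximum-entropy bound gives $H(v)\le\log\mathcal N(v)+\frac k2\log(4\pi ev)$. Hence

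$$\int_0^\ell I(e^{-s})\,ds=2\big[H(1)-H(e^{-\ell})\big]\ge(k-d)\ell-o(\ell).$$

Since $I\le k$, the closed set $G=\{s\ge0:I(e^{-s})\ge(k-d)/2\}$ has lower density at least $(k-d)/(2k)$.

Take $\psi_u=\hat\xi_u/|\hat\xi_u|$, with $0/0=0$. By Hölder's inequality,

$$\mathbb E\langle\xi,\psi_u\rangle=\mathbb E|\hat\xi_u|\ge I(u)^{3/2}\big/\big(\mathbb E|\hat\xi_u|^4\big)^{1/2}.$$

Finally, $\mathbb E|\hat\xi_u|^4\le\mathbb E|\xi|^4\le(k+2)^2$. □

The second lemma shows that a regular density cannot avoid these scales.

**Lemma 2 (Choice of scale).** *Let $G\subset[0,\infty)$ be closed with positive lower density. Let $\rho>0$ be locally integrable on $[0,\infty)$ and eventually within constant factors of a monotone function, with $\int_0^\infty\rho=\infty$. Then there are $p\in(0,1]$ and points $\ell_n\in G$ with $\ell_n\to\infty$ and*

$$\int_0^{\ell_n}\rho\,\mathbf 1_G\ge p\int_0^{\ell_n}\rho.$$

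*Proof.* Since the integral diverges, changing $\rho$ on a bounded interval or by bounded factors affects only the value of $p$. We may therefore assume that $\rho$ is monotone and finite on $[0,\infty)$. Choose $q>0$ below the lower density of $G$, and let $F(\ell)=\int_0^\ell(\mathbf 1_G-q)$. Then $F(\ell)\to\infty$, and $F\ge-C$ for some $C\ge0$.

If $\rho$ is nonincreasing, it is a mixture of indicators of initial intervals, with total weight $\rho(0)$. Thus $\int_0^\ell\rho\,(\mathbf 1_G-q)\ge-C\rho(0)$ for every $\ell$. Every large $\ell\in G$ then works with $p=q/2$.

If $\rho$ is nondecreasing, let $\ell_n$ be the first point at which $F=n$. It belongs to $G$, because $F$ decreases on each component of the open complement of $G$. We have $F(\ell_n)-F(\ell)\ge0$ for all $\ell\le\ell_n$. On $[0,\ell_n]$, the function $\rho$ is a mixture of indicators of final intervals. Hence $\int_0^{\ell_n}\rho\,(\mathbf 1_G-q)\ge0$. □

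The third lemma bounds the effect of a rotation. Let $e_i$ be a coordinate vector of $\mathbb R^m$, let $b\in\ker A$ be a unit vector, and put $B=e_ib^\top$. Rotating the $i$th row of $A$ toward $b$ gives

$$A_\theta=A+(\sin\theta)B+(\cos\theta-1)e_ie_i^\top A\in\mathcal A.$$

**Lemma 3 (Second variation).** *Let $\varphi:\mathbb R^{m\times N}\to\mathbb R^{P\times N}$ be measurable with $|\varphi|\le1$. For $0<\theta\le\min\{1,\sqrt u\}$,*

$$\frac{M(A_\theta,u)+M(A_{-\theta},u)}2-M(A,u)\le\frac{\theta^2}u\Big[Q_u(B,\varphi)+C\sqrt u+\frac{C\theta}{\sqrt u}\Big].\tag{12}$$

*Here $C$ depends only on $R$, and*

$$Q_u(B,\varphi)=\tfrac12\mathbb E\big[|r_u|^2(\langle\xi,Bx\rangle^2-|Bx|^2)\big]-2\,\mathbb E\big[\langle r_u,\varphi(Y_u)\rangle\langle\xi,Bx\rangle\big]+\mathbb E|\varphi(Y_u)|^2.$$

*Proof.* Allow $\theta$ to have either sign. Put $a=\theta/\sqrt u$ and $h=(A_\theta-A)x/\sqrt u$. Then $|h|\le R|a|$ and $|h-aBx|\le Ra^2\sqrt u$.

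Apply the estimator $\hat x_u+a\varphi$ to the observation $A_\theta x+\sqrt u\xi=y+\sqrt u(\xi+h)$. A Gaussian change of variables, conditional on $x$, gives

$$M(A_\theta,u)\le\mathbb E\big[|r_u-a\varphi(Y_u)|^2\Lambda\big],\qquad\Lambda=e^{\langle\xi,h\rangle-|h|^2/2}.$$

Given $x$, the Hermite expansion of $\Lambda$ begins with $1+\langle\xi,h\rangle+\frac12(\langle\xi,h\rangle^2-|h|^2)$. Its remainder has second moment $\sum_{j\ge3}|h|^{2j}/j!\le Ca^6$. Replacing $h$ by $aBx$ yields

$$\Lambda=1+a\langle\xi,Bx\rangle+\tfrac{a^2}2\big(\langle\xi,Bx\rangle^2-|Bx|^2\big)+\Lambda',\qquad\mathbb E|\Lambda'|\le C\big(|a|^3+a^2\sqrt u\big).$$

Multiply by the bounded quantity $|r_u|^2-2a\langle r_u,\varphi\rangle+a^2|\varphi|^2$ and take expectations. The constant term is $M(A,u)$. The term linear in $a$ cancels between the two signs. The quadratic term is $a^2Q_u(B,\varphi)$, and the rest is at most $C(|a|^3+a^2\sqrt u)$. □

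### A.3 Proof of Theorem 1

If $\nu$ has infinite mass, then $L(A)<\infty$ forces $\mathcal E(A)=0$, and (5) holds. Assume from now on that $\nu$ is finite. By dominated convergence, $A'\mapsto f_{A'}$ is continuous in $\|\cdot\|_w$. Hence $A$ is a local minimizer of $L$ on $\mathcal A$.

By countable additivity, we may take $K$ compact with upper box dimension at most $d$. Suppose that

$$\Omega_0=\{y\in K,\ m\cdot\operatorname{rank}C_A(y)>d\}$$

has positive probability. We construct arbitrarily small rotations of $A$ that decrease $L$.

**Step 1: Directions in which collisions can be separated.** Fix an orthonormal basis $(b_l)$ of $\ker A$. Enumerate the $J=m(P-m)$ matrices $e_ib_l^\top$ as $B_1,\dots,B_J$. Let $\Sigma(y)\varphi=\mathbb E[r\langle r,\varphi\rangle\mid y]$ be the conditional covariance operator. Define the uniformly bounded linear maps

$$T(y):(\mathbb R^{P\times N})^J\to\mathbb R^{m\times N},\qquad T(y)(\varphi_1,\dots,\varphi_J)=\sum_jB_j\Sigma(y)\varphi_j.$$

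A matrix $\Xi$ is orthogonal to the range of $T(y)$ if and only if $\langle\Xi,B_jr\rangle=0$ for all $j$, almost surely given $y$. We have $\langle\Xi,e_ib_l^\top r\rangle=b_l^\top r\,\Xi^\top e_i$ and $Ar=0$. The condition is therefore $r\,\Xi^\top=0$ almost surely given $y$, which is equivalent to $C_A(y)\Xi^\top=0$. Consequently,

$$\operatorname{rank}T(y)=m\cdot\operatorname{rank}C_A(y).\tag{13}$$

**Step 2: The leading cost vanishes.** By (11) and Cauchy–Schwarz, replacing $r_u$ by $r$ changes $Q_u(B_j,\varphi)$ by $o(1)$ as $u\downarrow0$, uniformly over $|\varphi|\le1$. After this replacement, the first term is zero, because $r$ is a function of $x$ and $\xi$ is independent of $x$.

For the second term, condition on $(y,\xi)$. Since $\mathbb E[r\mid y]=0$, we have $\mathbb E[x\langle r,\varphi\rangle\mid y]=\Sigma(y)\varphi$ for every fixed matrix $\varphi$. Thus, uniformly over maps $\Phi=(\varphi_1,\dots,\varphi_J)$ with $|\Phi|\le1$,

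$$\sum_jQ_u(B_j,\varphi_j)=-2\,\mathbb E\big\langle\xi,T(y)\Phi(Y_u)\big\rangle+\mathbb E|\Phi(Y_u)|^2+o(1).\tag{14}$$

**Step 3: A uniform gain on many scales.** Almost surely on $\Omega_0$, the map $T(y)$ lies in the support of its conditional law given $\Omega_0$. By (13), this support therefore contains a map $T_0$ of rank $k>d$. Let $\Pi$ be the orthogonal projection onto the range of $T_0$, and let $T_0^+$ be the pseudoinverse. Let $c_0$ be the constant of Lemma 1, which depends only on $k$ and $d$. The event

$$\Omega_1=\Omega_0\cap\Big\{\|T(y)-T_0\|<\frac{c_0}{4\sqrt{mN}\,\|T_0^+\|}\Big\}$$

depends only on $y$ and has probability $p_0>0$.

Apply Lemma 1 in the range of $T_0$, to the law of $\Pi y$ given $\Omega_1$ and the noise $\Pi\xi$. This gives $G$ and $\psi_u$. Since $T_0T_0^+\psi_u=\psi_u$ and $\mathbb E|\xi|\le\sqrt{mN}$,

$$\mathbb E\big[\mathbf 1_{\Omega_1}\big\langle\xi,T(y)T_0^+\psi_u(\Pi Y_u)\big\rangle\big]\ge\tfrac34c_0p_0\qquad\text{whenever }\log(1/u)\in G.\tag{15}$$

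Let $\chi:\mathbb R^{m\times N}\to[0,1]$ be continuous. Replacing $\mathbf 1_{\Omega_1}$ by $\chi(Y_u)$ changes the left side of (15) by at most $C\|\chi(Y_u)-\mathbf 1_{\Omega_1}\|_2$, with $C$ independent of $\chi$ and $u$. As $u\downarrow0$, this bound tends to $C\|\chi(y)-\mathbf 1_{\Omega_1}\|_2$. Choose $\chi$ so that the limit is less than $c_0p_0/4$, and set

$$\Phi_u(Y)=\lambda\,\chi(Y)\,T_0^+\psi_u(\Pi Y).$$

Here $\lambda>0$ is fixed so that $\lambda\|T_0^+\|\le1$ and $\lambda\|T_0^+\|^2\le c_0p_0/2$. For $\log(1/u)\in G$, the choice $\Phi=\Phi_u$ makes (14) at most $-c+o(1)$, where $c=\lambda c_0p_0/2$. For all other $u$, we use $\Phi=0$.

Let $A_{j,\theta}$ be the rotation associated with $B_j$, and define

$$\Delta_\theta(u)=\sum_j\Big[\frac{M(A_{j,\theta},u)+M(A_{j,-\theta},u)}2-M(A,u)\Big].$$

Lemma 3 now gives a constant $C_1$ and a function $\omega$, with $\omega(u)\to0$ as $u\downarrow0$, such that

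$$\Delta_\theta(u)\le\frac{\theta^2}u\Big[-c\,\mathbf 1_G\big(\log\tfrac1u\big)+\omega(u)+\frac{C_1\theta}{\sqrt u}\Big]\qquad(0<\theta\le\sqrt u\le1).\tag{16}$$

**Step 4: Integration over timesteps.** In the variable $\ell=\log(1/u)$, the measure $u^{-1}\nu(du)$ has density

$$\rho(\ell)=\frac{w(t)\,t^3}{2(1-t)^3}.$$

By regularity and $\overline{\mathrm{SNR}}(w)=\infty$, Lemma 2 applies and gives $p$ and $(\ell_n)$.

Fix $a\in(0,1)$ with $C_1a\le cp/4$. Fix $u_0\le1$ such that $\omega\le cp/4$ on $(0,u_0]$. For large $n$, put $v=e^{-\ell_n}<u_0$ and $\theta=a\sqrt v$. We consider three ranges of $u$. The constants below do not depend on $n$.

*High noise, $u>u_0$.* Lemma 3 with $\varphi=0$ gives $\Delta_\theta(u)\le C\theta^2/u_0$. Since $\nu$ is finite, this range contributes at most $C_2\theta^2$.

*Intermediate noise, $v\le u\le u_0$.* The bracket in (16) is at most $-c\,\mathbf 1_G+cp/2$. By Lemma 2,

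$$\int_{[v,u_0]}\Delta_\theta\,d\nu\le\theta^2\Big[-\frac{cp}2\int_0^{\ell_n}\rho+c\int_0^{\log(1/u_0)}\rho\Big].$$

*Low noise, $u<v$.* Since $\ell_n\in G$, inequality (16) gives $\Delta_\theta(v)\le-ca^2/2$. Monotonicity of $M$ in the noise level then yields

$$\Delta_\theta(u)\le\Delta_\theta(v)+J\big[M(A,v)-\mathcal E(A)\big].$$

By (11), the right side is negative for large $n$.

Adding the three ranges, we obtain

$$\sum_j\Big[\frac{L(A_{j,\theta})+L(A_{j,-\theta})}2-L(A)\Big]\le\theta^2\Big[C_3-\frac{cp}2\int_0^{\ell_n}\rho\Big].$$

The right side is negative for large $n$, while $\theta\to0$. This contradicts the local minimality of $A$. □

## B Proofs for Section 5

### B.1 Proof of Theorem 2

**(a) implies (b).** Let $\mathcal X$ and $d$ be as in Definition 2, and let $f_A$ be a local minimizer. Linear maps do not increase box dimension, so Theorem 1 gives $m\cdot\operatorname{rank}C_A(y)\le d$ almost surely.

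Draw $x$ and $x'$ independently from the conditional law given $y$. Almost surely both lie in $\mathcal X$, and both residuals vanish on $\ker C_A(y)$. Hence

$$m\cdot\operatorname{rank}(x-x')\le m\cdot\operatorname{rank}C_A(y)\le d.$$

By (6), $x=x'$ almost surely. Thus $\mathcal E(A)=\frac12\mathbb E|x-x'|^2=0$, and Proposition 1 gives $p_1(f_A)=\mu$.

**(b) implies (c).** A finitely supported law is $m$-thin with $d=0$, so we only need a global minimizer to exist. Choose $A$ injective on the support. Nearest-code decoding and Chebyshev's inequality give $M(A,u)\le C\min\{1,u\}$. Thus $M(A,u)/(1-t)^2$ is bounded, and $L(A)<\infty$. By Fatou's lemma, $L$ is lower semicontinuous. It therefore attains its minimum on the compact set $\mathcal A$.

**Finite mean SNR.** It remains to prove (7), which also shows that (c) implies (a). Let $\bar s=\overline{\mathrm{SNR}}(w)<\infty$. Then $\nu$ is finite.

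Let $\mathfrak m(\gamma)$ be the minimum mean squared error for estimating a uniform sign $\sigma$ from $\sqrt\gamma\,\sigma+\mathcal N(0,1)$. By Guo et al. (2011), $-\mathfrak m'(\gamma)$ is the expected square of the posterior variance. Hence

$$\mathfrak m(\gamma)^2\le-\mathfrak m'(\gamma)\le1.\tag{17}$$

Set $c_w=\int\mathfrak m(1/u)^2u^{-1}\nu(du)\in(0,\bar s]$ and $\delta^4=c_w/(2\bar s)$.

For $A\in\mathcal A$, let $q_i=(A^\top A)_{ii}\in[0,1]$. Since $\sum_iq_i=m$, we may define

$$\tau=\sum_{i>m}q_i=\sum_{i\le m}(1-q_i).$$

When estimating an entry of $x$ in row $i$, reveal all the other entries. What remains is a scalar Gaussian channel with precision $q_i/u$. Therefore

$$M(A,u)\ge N\sum_{i\le m}\mathfrak m(q_i/u)+N\delta^2\sum_{i>m}\mathfrak m(\delta^2q_i/u).$$

By independence, equality holds for $A_0=[I_m\ \ 0]$. From (17),

$$\mathfrak m(q/u)\ge\mathfrak m(1/u)+\frac{1-q}u\,\mathfrak m(1/u)^2,\qquad\mathfrak m(\delta^2q/u)\ge1-\frac{\delta^2q}u\qquad(0\le q\le1).$$

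Integrating against $\nu$ gives

$$L(A)-L(A_0)\ge N\tau(c_w-\delta^4\bar s)=N\tau c_w/2.$$

Every global minimizer therefore has $\tau=0$, so its row space is that of $A_0$. By Proposition 1, it generates the first $m$ rows with the correct law and sets the others to zero. This proves (7). □

### B.2 Proof of Proposition 2

The projection $AZ_t$ solves a closed, locally Lipschitz ODE, so it is a function of $AZ_0$. Since $d_\alpha'=1-2\alpha$,

$$\frac d{dt}\frac{Z_t}{d_\alpha(t)}=\frac{g(AZ_t;t)}{d_\alpha(t)^2}.$$

It follows that $Z_1=\frac{1-\alpha}\alpha Z_0+F(AZ_0)$ for a measurable map $F$. Given $AZ_0$, the endpoint is thus a nondegenerate Gaussian on an affine subspace of dimension $(P-m)N$. Both claims follow. □

### B.3 Proof of Proposition 3

**(i)** The normalized differences $(x-x')/|x-x'|$ of points in the carrying set form a set of dimension at most $2d$. The unit matrices of rank at most $k$ form a finite union of manifolds of dimension at most $D-1-(P-k)(N-k)$.

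Take one compact piece of each set, and cover both by balls of radius $\delta$. After a Haar orthogonal map is applied to the first piece, a given pair of balls meets with probability $O(\delta^{D-1})$. The pieces therefore meet with probability at most $\delta^{(P-k)(N-k)-2d-o(1)}$, which tends to zero. There are countably many pairs of pieces. Almost surely, then, all nonzero differences have rank at least $k+1>d/m$.

**(ii)** Let $s$ be uniform on the unit sphere of $\mathbb R^{d+1}$, and let $x$ be $I_k\otimes s$ padded with zeros. Distinct points differ by a matrix of rank $k$. For any $A$, the linear map $s\mapsto Ax$ has rank at most $mk=d$, so its kernel contains a unit vector $b$. Reflection in $b^\perp$ preserves both the law of $s$ and the code. Hence $\mathbb E[\langle s,b\rangle\mid Ax]=0$, and $\mathcal E(A)>0$. □

## C Proof for Section 6

We add a subscript $\mu$ to $M$ and $L$. Fix $\tau>0$.

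**Step 1: Nearly optimal embeddings are nearly lossless.** Let $\phi_u$ be the density of $\sqrt u\,\xi$. Then

$$M_\mu(A,u)=\int|x|^2\mu(dx)-\int\frac{\big|\int x\,\phi_u(Y-Ax)\,\mu(dx)\big|^2}{\int\phi_u(Y-Ax)\,\mu(dx)}\,dY.$$

The last integrand is continuous in $(\mu,A)$. It is bounded by the integrable function $R^2\sup_{|y|\le R}\phi_u(Y-y)$. Thus $M_\mu(A,u)$ is jointly continuous in $(\mu,A)$ for each $u>0$. Since $\nu$ is finite, so is $L_\mu(A)$.

It follows that $\mathcal K=\{(\mu,A):\mu\in\mathcal P,\ A\in\arg\min L_\mu\}$ is compact. By Theorem 2, (3), and (11), $M_\mu(A,u)\downarrow0$ on $\mathcal K$ as $u\downarrow0$. Dini's theorem gives $u_1>0$ such that

$$M_\mu(A,u_1)<\tau\tag{18}$$

on $\mathcal K$. For sufficiently small $\eta$, (18) also holds whenever $W_2(\mu,\mathcal P)\le\eta$ and $L_\mu(A)\le\min L_\mu+\eta$. Otherwise, a sequence of violating pairs with $\eta\to0$ would have a limit point in $\mathcal K$ that violates (18).

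Now let $\mu$ and $f=g(A\,\cdot\,;\cdot)$ be as in Theorem 3. By (9), $L_\mu(A)\le\min L_\mu+\eta$ and $\|f-f_A\|_w^2\le\eta$. In particular, (18) applies.

**Step 2: Comparison of code paths.** We apply the Girsanov argument of Chen et al. (2023) to the code alone. Write the drift in (8) as $b(A\hat\zeta_s,s)$, and let $b^\star$ be the corresponding drift for $f_A$. Put $\zeta_s=sx+W_s$, with $W$ independent of $x$, and define

$$\mathcal D=\int_0^S\mathbb E|b-b^\star|^2(A\zeta_s,s)\,ds.$$

By the innovations theorem, $A\zeta$ is a diffusion with unit noise and drift $Ab^\star$. The process $A\hat\zeta$ has unit noise and drift $Ab$. Both drifts are bounded, so the path laws are unique. Girsanov's theorem bounds the relative entropy of the first law with respect to the second, on $[0,S]$, by $\mathcal D/2$. By Pinsker's inequality, their total variation distance is at most $\sqrt{\mathcal D}/2$.

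For a path $\gamma$, let $\Psi(\gamma)=S^{-1}\int_0^Sb(\gamma_s,s)\,ds\in\mathcal B$. The output of the sampler is $\Psi(A\hat\zeta)+W_S/S$. The laws of $\Psi(A\hat\zeta)$ and $\Psi(A\zeta)$ are at squared $W_2$ distance at most $2R^2\sqrt{\mathcal D}$. By Jensen's inequality, orthogonality, and (18),

$$\mathbb E|\Psi(A\zeta)-x|^2\le\frac1S\int_0^SM_\mu(A,1/s)\,ds+\frac{\mathcal D}S\le\tau+\frac{R^2}{Su_1}+\frac{\mathcal D}S.$$

Consequently,

$$W_2\big(\hat p_S(f),\mu\big)\le\sqrt{D/S}+\big(2R^2\sqrt{\mathcal D}\big)^{1/2}+\Big(\tau+\frac{R^2}{Su_1}+\frac{\mathcal D}S\Big)^{1/2}.\tag{19}$$

**Step 3: Choice of parameters.** Let $\tilde\nu(s)>0$ be the density of $\nu$ in the variable $s=1/u$. The integrand defining $\mathcal D$ is at most $4R^2$, and its integral against $\tilde\nu$ is at most $\eta$. Therefore

$$\mathcal D\le\sqrt\eta+4R^2\operatorname{Leb}\{s\le S:\tilde\nu(s)<\sqrt\eta\}.$$

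For fixed $S$, this bound tends to zero with $\eta$, uniformly in $\mu$ and $f$. Choose $\tau$ small, then $S$ large, and finally $\eta$ small. The right side of (19) is then at most $\varepsilon$. □
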